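# Model-free safety from sign information: an exact characterization for square systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel control and model-free control barrier functions enforce output constraints without a plant model, but they typically presuppose a triangular form or a sign-definite gain. We determine which qualitative information is needed. We consider networks of unknown, time-varying nonlinear subsystems in which each interaction is only known to be absent, strongly increasing, strongly decreasing, or arbitrary. The node states are measured, hidden internal dynamics are bounded-input bounded-state stable, the inputs are unconstrained, and there are as many input nodes as constrained nodes. For every such structure we prove a dichotomy, which can be decided in polynomial time. Either one explicit static barrier feedback keeps all systems with this structure safe and bounded, or the class contains a periodically forced linear periodic system which no input keeps safe and bounded, even if its model is known. In the first case the feedback is an add-on to any bounded desired input. It can be made to vanish on any prescribed bounded region with a margin to the constraints, and it works from all initial states in that region.

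## 1. Introduction

A safety filter modifies a desired control signal so that constraints are respected. Filters based on control barrier functions (CBFs) [1] compute the modification from a model. Lanza, Köhler, Dennstädt, Berger and Worthmann [2, 3] showed that structural knowledge can replace the model. For a chain of integrators with unknown drift, unknown positive definite gain and stable internal dynamics, one barrier feedback works for the whole class.

This raises the question of which structural knowledge suffices. In a process or network one often knows which variables influence each other, and in which direction, but the interconnection is not a chain. If no available design applies, it is unclear whether a model is needed, a better feedback is missing, or the task is infeasible. This article answers the question for square systems described by signs.

**Related work.** Funnel control [4, 5] treats systems in input-output form with known relative degree, stable internal dynamics and a high-gain property. For linear systems the latter means that the gain matrix is sign definite. Prescribed performance control covers lower triangular (pure-feedback) systems [6]. Recent work removes output derivatives [7] and admits more general funnel shapes [8]. These results give sufficient conditions for a fixed system structure. Mesbah and Verginis [9] use an input channel only while the sign of its effect on a barrier is certain. They treat constraints of relative degree one and need known Lipschitz bounds.

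Exact conditions in terms of patterns are known for other problems. They include strong structural controllability of linear systems [10, 11] and quadratic stabilizability of a class of single-input linear systems with bounded time-varying entries [12]. Stability of uncontrolled nonlinear networks is derived from signs in [13]. None of these results concerns prescribed output constraints under disturbances of unknown size. We use the theory of sign-nonsingular matrices [14], which can be recognized in polynomial time [15].

**Contribution.** We give a combinatorial condition, called admissibility, and prove in Theorem 7 that it is necessary and sufficient for model-free safety with bounded signals. The setting is that of Section 2: square systems, measured node states, stable hidden dynamics and unconstrained inputs. In particular, if each plant of such a class can be kept safe and bounded using its own model, then a single static feedback does so for all of them. To the best of our knowledge, this is the first such characterization.

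The admissible structures include the system class of [3] and the pure-feedback structure of [6]. They also include non-affine systems that are neither triangular nor of definite gain. The stagewise recursion of auxiliary variables is taken from [3, 5, 6]. The new ingredients are a polytope of nested barriers for stages that cannot be decoupled, a sliding version of this polytope for stages in which a state is its own virtual control, and a construction of periodic counterexamples in all remaining cases.

**Nomenclature.** We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. A matrix $G$, not necessarily symmetric, is positive definite if $\langle z,Gz\rangle>0$ for all $z\ne0$. The space $W^{1,\infty}$ consists of the bounded Lipschitz functions on $\mathbb R_{\ge0}$. *Periodic* means smooth and $2\pi$-periodic. Differential equations and inequalities hold almost everywhere.

## 2. System class and control objective

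We consider $n$ state nodes $x_i\in\mathbb R^{d_i}$ and $m\in[n]$ input nodes $u_j\in\mathbb R^{d_{n+j}}$, collected in $z=(z_1,\dots,z_{n+m})=(x,u)$. A *sign structure* consists of these dimensions and a pattern
$$S\in\{0,1,-1,?\}^{n\times(n+m)},$$
where $S_{ij}=\pm1$ is allowed only if $d_i=d_j$. Let $z^{[i]}$ collect the $z_j$ with $S_{ij}={?}$. The systems are
$$\dot x_i=f_i(t,z,\eta_i),\qquad \dot\eta_i=Q_i(t,z^{[i]},\eta_i),\qquad i\in[n].\tag{1}$$
The state $x$ is measured. The locally Lipschitz maps $f_i,Q_i$, the internal states $\eta_i$ and their dimensions are unknown.

**Assumption 1.** Every solution $\eta_i$ on an interval $[0,\omega)$, $\omega\le\infty$, that is driven by a bounded signal $z^{[i]}$ is bounded.

**Assumption 2.** The map $f_i$ does not depend on $z_j$ if $S_{ij}=0$. It is bounded for bounded $(z,\eta_i)$, uniformly in $t$. For every $\kappa>0$ there is $c>0$ such that
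$$S_{ij}\langle f_i(t,z',\eta_i)-f_i(t,z,\eta_i),\,z_j'-z_j\rangle\ge c\|z_j'-z_j\|^2\tag{2}$$
whenever $S_{ij}=\pm1$, the points $z,z'$ differ only in node $j$, and $\|z^{[i]}\|+\|\eta_i\|\le\kappa$.

We denote the class of these systems by $\Sigma(S)$. No growth bound is imposed on $f_i$, and none of the constants is known.

**Remark 3.** The class of [3] with relative degree $r$ is contained in $\Sigma(S)$ for $n=r$ and one vector-valued input node. Here $S_{i,i+1}=1$ and $S_{rj}={?}$ for $i,j\in[r]$, and all other entries are zero. Allowing $S_{ij}={?}$ for all $j\le i$ gives the pure-feedback structure. ⋄

A *realization* of a pattern is a block matrix $G$ such that $G_{ij}=0$ at the entries $0$ and $\pm G_{ij}$ is positive definite at the entries $\pm1$. A *scalar realization* is defined in the same way, with all dimensions replaced by one. The class $\Sigma(S)$ contains the *linear periodic systems*
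$$\dot x=G(t)z+h(t),\tag{3}$$
where $G$ and $h$ are periodic and each $G(t)$ is a realization of $S$.

### 2.1. Control objective

The first $m$ state nodes are the outputs. The aim is to keep all signals bounded and $(t,x(t))$ in the safe set
$$\mathcal C=\{(t,x)\mid t\ge0,\ \|x_i-y_{{\rm ref},i}(t)\|\le\psi_i(t)\text{ for all }i\in[m]\}.$$

**Assumption 4.** For $i\in[m]$, we have $y_{{\rm ref},i},\psi_i\in W^{1,\infty}$ and $\inf\psi_i>0$.

The filter should not intervene far from the constraints. For $\theta\in(0,1)$ and $\bar x>0$, let $\mathcal C_{\theta,\bar x}$ be the set of $(t,x)\in\mathcal C$ with $\|x_i-y_{{\rm ref},i}(t)\|\le\theta\psi_i(t)$ for $i\le m$ and $\|x_i\|\le\bar x$ for $i>m$.

### 2.2. Admissible sign structures

One might expect that it is enough to check relative degree, gain and zero dynamics for all constant realizations. This is false.

**Example 5.** Consider the output $x_1$ of
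$$\dot x_1=a_2x_2+a_3x_3,\qquad \dot x_2=-c_2x_2+g_2u,\qquad \dot x_3=-c_3x_3+g_3u$$
with positive coefficients. For all constant values, the relative degree is two, the gain is positive and the only zero is negative. Now take $c_2=c_3=1$ and
$$g_{2,3}(t)=\exp(\sin2t\pm8\sin t),\qquad a_{2,3}(t)=(8\pm4\cos t)/g_{2,3}(t).$$
For every input, $w=x_1\cos t+x_2/g_2-x_3/g_3$ satisfies
$$\dot w=w-(\cos t+\sin t)x_1 .$$
This unstable mode can be influenced only through the constrained output. A large constant disturbance in the equation for $x_2$ makes it diverge along every safe trajectory from a given initial state. ⋄

To state the correct condition, let $L=\{m+1,\dots,n\}$ index the unconstrained states, and let $J=\{m+1,\dots,n+m\}$. Let $M$ be the $n\times n$ pattern formed by the columns $j\in J$ of $S$, keeping their indices. Define $\hat M$ from $M$ by changing the entries $(k,k)$, $k\in L$, to
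$$\hat M_{kk}=\begin{cases}-1,&S_{kk}\in\{0,-1\},\\ ?,&S_{kk}\in\{1,?\}.\end{cases}$$
The scalar realizations of $\hat M$ arise from those of $M$ by subtracting positive numbers at these positions. A square pattern is *sign-nonsingular* if all its scalar realizations are invertible.

**Definition 6.** The structure $S$ is *admissible* if there are partitions $[n]=R_1\cup\dots\cup R_N$ and $J=C_1\cup\dots\cup C_N$ with $|R_l|=|C_l|\ge1$ such that, for all $l$:

- (S1) $\hat M_{ij}=0$ for $i\in R_l$ and $j\in C_{l'}$ with $l'>l$;
- (S2) the blocks $R_l\times C_l$ of $M$ and $\hat M$ contain no entry $?$ and are sign-nonsingular;
- (S3) $R_l\cap C_l$ has at most one element;
- (S4) if $|R_l|\ge2$, then all nodes in $R_l\cup C_l$ are scalar.

The variables in $C_l$ will act as real or virtual controls for the states in $R_l$. An element of $R_l\cap C_l$ plays both roles, and we call it a *loop state*. In Example 5 the pattern cannot be split into smaller blocks, and there are two loop states.

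## 3. Model-free barrier feedback for sign structures

Our main result is the following.

**Theorem 7.** Let $S$ be a sign structure and let Assumption 4 hold. The following statements are equivalent.

(i) $S$ is admissible.

(ii) For all $\theta\in(0,1)$ and $\bar x>0$, there are a relatively open set $\mathcal D$ with $\mathcal C_{\theta,\bar x}\subset\mathcal D\subset\mathcal C$ and a locally Lipschitz map $\mu$ on $\mathcal D$, vanishing on $\mathcal C_{\theta,\bar x}$, with the following property. For every system in $\Sigma(S)$, every bounded measurable $u_{\rm d}$ and every initial value with $(0,x(0))\in\mathcal D$, the feedback
$$u(t)=u_{\rm d}(t)+\mu(t,x(t))\tag{4}$$
yields a global solution with $(t,x(t))\in\mathcal D$ for all $t\ge0$, and $x,\eta,u$ are bounded.

(iii) For every system (3) with $x(0)=(y_{\rm ref}(0),0)$, there is a locally integrable input for which $x$ is bounded and $(t,x(t))\in\mathcal C$ for all $t\ge0$.

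Moreover, (i) can be decided in polynomial time.

The input in (iii) may depend on the model and on the entire future of the disturbance. Clearly, (ii) implies (iii). We construct $\mu$ in Section 3.1, prove (i)⇒(ii) in Section 3.2, and prove the remaining claims in Section 3.3.

### 3.1. Barrier candidates

Let $S$ be admissible and fix $\rho\in(0,1]$. Put $v_i=y_{{\rm ref},i}$ for $i\le m$ and $\psi_i=1/\rho$ for $i\in L$. We process the blocks in the order $l=1,\dots,N$, writing $R=R_l$ and $C=C_l$. Block $l$ provides target values $v_j$ for $j\in C\setminus R$.

If $i\in R\setminus C$, then $v_i$ is already defined. Indeed, either $i\le m$, or $\hat M_{ii}\neq0$ and (S1) give $i\in C_{l'}\setminus R_{l'}$ for some $l'<l$. For such $i$ we require $\|\beta_i\|<1$ and set
$$\beta_i=\frac{x_i-v_i}{\psi_i},\qquad \zeta_i=\frac{\rho\beta_i}{1-\|\beta_i\|^2}.\tag{5}$$
For a loop state $k$ we set $\beta_k=x_k$ and $\zeta_k=\rho x_k$. The new targets will be locally Lipschitz functions of $\zeta=(\zeta_i)_{i\in R}$ on an open set $\Omega=\Omega_l$.

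**Blocks with one row.** Let $R=\{i\}$ and $C=\{j\}$, and put $\Omega=\mathbb R^{d_i}$. If $j\ne i$, set
$$v_j=-S_{ij}(\|\zeta_i\|-1)^+\zeta_i.\tag{6}$$
If $j=i$, then $S_{ii}=-1$ by (S2), and no target is needed.

**Blocks with $\nu\ge2$ rows.** All nodes of the block are scalar. If there is a loop state $k$, put $q_i=-\hat M_{ik}$ for $i\in R$. Then $q_k=1$ and $S_{ik}\in\{0,-q_i\}$. If there is none, put $q=0$ and omit all terms involving $k$ below.

We use one barrier for each nonzero sign vector $p\in\{0,\pm1\}^R$. Let $|p|$ be the size of its support. Write $p\preceq p'$ if $p'$ agrees with $p$ on the support of $p$. Let $n_\pm$ be the number of indices with $p_iq_i=\pm1$. We call $p$

- *neutral* if $n_+=n_-=0$,
- *upper* if $n_+>0=n_-$, and *lower* if $n_->0=n_+$,
- *mixed* if $n_+,n_->0$.

If $p$ is mixed and $p_iq_i=\pm1$, put $w_{p,i}=n_\mp$. In all other cases put $w_{p,i}=1$. Then $\gamma_p=\sum_iw_{p,i}p_iq_i$ vanishes for neutral and mixed $p$. It lies in $[1,\nu]$ for upper $p$ and in $[-\nu,-1]$ for lower $p$. With $\varepsilon_s=(4\nu^2)^{s-\nu-1}$, define
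$$b_p(e)=\sum_{i:\,p_i\ne0}w_{p,i}(1-p_ie_i)-\varepsilon_{|p|},\qquad P=\{e\in\mathbb R^R\mid b_p(e)>0\text{ for all }p\}.\tag{7}$$
The set $P\subset(-1,1)^R$ is a cube with all faces truncated. Successive truncation is a standard way to produce nested facets, cf. [16]. For $e\in P$ put
$$a_p(e)=\Big(\frac1{b_p(e)}-\frac1{\varepsilon_{|p|}}\Big)^+,$$
and call $p$ *active* if $a_p(e)>0$. Points with $\max_i|e_i|\le1/2$ belong to $P$ and have no active vector.

**Lemma 8.** At every $e\in P$, the active sign vectors are totally ordered by $\preceq$.

*Proof.* If $p$ is active, then $0<1-p_ie_i<2\varepsilon_{|p|}<1$ on its support, so $p_i=\operatorname{sgn}e_i$ there. Suppose that $p,p'$ are active and incomparable, and let $s=\max\{|p|,|p'|\}$. Let $p''$ equal $\operatorname{sgn}e$ on the union of their supports and zero elsewhere. Then $|p''|>s$, and hence $b_{p''}(e)<2\nu^2\varepsilon_s-\varepsilon_{s+1}<0$. This contradicts $e\in P$. ∎

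Next we assign to each $p$ a column $j(p)\in C$ and a sign $\sigma(p)\in\{\pm1\}$ such that
$$p_iS_{i,j(p)}\in\{0,\sigma(p)\}\ \text{ for all }i\in R,\qquad p_iS_{i,j(p)}\ne0\ \text{ for some }i\in R.\tag{8}$$
Such a column exists, cf. [14]. Otherwise every column of $(p_iS_{ij})$ would vanish or contain both signs, and some realization of the block would have $p$ in its left kernel.

For neutral $p$, condition (8) forces $j(p)\ne k$. For mixed $p$ we select the column using the block of $\hat M$, which differs from that of $M$ only in column $k$. Since $p_i\hat M_{ik}$ takes both signs, we again get $j(p)\neq k$, and (8) holds.

A loop state cannot be commanded, and it must be allowed to become large. We therefore let the polytope slide along $q$. Put $\Omega=P+\mathbb Rq$. Without a loop state, set $e=\zeta$ and $\tau=0$. With a loop state, note that
$$b_p(\zeta-\tau q)=b_p(\zeta)+\gamma_p\tau .$$
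For upper and lower $p$ define $\tau_p=-b_p(\zeta)/\gamma_p$, and set
$$\tau_-=\max_{p\text{ upper}}\tau_p,\qquad\tau_+=\min_{p\text{ lower}}\tau_p .$$
For $\zeta\in\Omega$, we have $\zeta-\tau q\in P$ exactly when $\tau_-<\tau<\tau_+$. Moreover,
$$\varepsilon_1/\nu\le\tau_+-\tau_-\le2.\tag{9}$$
The upper bound follows from $q_k=1$. If the lower bound failed, an upper and a lower vector would be active together. They are incomparable, which contradicts Lemma 8. We choose
$$\tau=\tau_-+\frac{\tau_+-\tau_-}{1+\exp\zeta_k},\qquad e=\zeta-\tau q\in P.\tag{10}$$
With or without a loop state, the targets are
$$v_j=-\sum_{p:\,j(p)=j}\sigma(p)\,a_p(e),\qquad j\in C\setminus R.\tag{11}$$

**The feedback.** Let $\mathcal D\subset\mathcal C$ be the relatively open set of $(t,x)$ on which all stages are defined, and set $\mu=(v_{n+1},\dots,v_{n+m})$. Inverting (5) block by block shows that $(t,x)\mapsto(t,\zeta_1,\dots,\zeta_n)$ is a homeomorphism from $\mathcal D$ onto $\mathbb R_{\ge0}\times\Omega_1\times\dots\times\Omega_N$.

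In each block, the targets vanish on a neighbourhood of $\zeta=0$ that does not depend on $\rho$. For (10) this uses $P=-P$, which gives $e=0$ at $\zeta=0$. Let $\rho\le\theta/\bar x$ and $(t,x)\in\mathcal C_{\theta,\bar x}$. If the targets of the earlier blocks vanish at this point, then $\|\zeta_i\|\le\rho\max\{\bar x,\theta/(1-\theta^2)\}$ in the current block. For small $\rho$, induction thus gives $\mathcal C_{\theta,\bar x}\subset\mathcal D$ and $\mu=0$ on $\mathcal C_{\theta,\bar x}$. We fix such a $\rho$.

### 3.2. Closed-loop analysis

The column assigned to a barrier may work against barriers with larger support. By Lemma 8, it never works against an active barrier with smaller support. The amplitudes $a_p$ can therefore be bounded one after another, without comparing the growth of unknown functions.

*Proof of (i)⇒(ii).* The closed loop (1), (4) has a unique maximal solution on some $[0,\omega)$ with $(t,x(t))\in\mathcal D$. All bounds below refer to this interval and may depend on the system and the solution. We repeatedly use that a locally Lipschitz function is bounded above if its derivative is nonpositive almost everywhere above some level. By (4) and (5),
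$$z_j-v_j\ \text{ is bounded for all } j\in C_l\setminus R_l \text{ and all } l.\tag{12}$$

We prove the following claim by induction on $l$: *the vector $\zeta$ of block $l$ stays in a compact subset of $\Omega_l$, the signals $z_j$, $j\in C_l$, are bounded, and so are $\dot v_j$, $j\in C_l\setminus R_l$.*

Assume the claim for all earlier blocks, and let $i\in R=R_l$. By (S1), every node outside $C$ that enters $f_i$ is an output or belongs to an earlier $C_{l'}$, so it is bounded. By (S2) these nodes include $z^{[i]}$. Hence $\eta_i$ is bounded by Assumption 1, and (2) holds with one constant $c$ for all values of $z_j$, $j\in C$. For $i\notin C$, the derivative $\dot v_i$ is bounded and
$$\psi_i\dot\beta_i=f_i-\dot v_i-\dot\psi_i\beta_i.\tag{13}$$

It suffices to show that $\zeta$ stays in a compact subset of $\Omega$. Then the targets and the loop state are bounded, and (12) bounds all $z_j$, $j\in C$. Consequently $f_i$, $i\in R$, and $\dot\zeta$ are bounded. Since the targets are Lipschitz on compact subsets of $\Omega$, their derivatives are bounded too.

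*Step 1: Blocks with one row.* If $j\ne i$, apply (2) to the values $z_j$ and $z_j-v_j$. With (6), (12) and (13), this gives a constant $K$ such that
$$\psi_i\tfrac{d}{dt}\|\beta_i\|\le K-c(\|\zeta_i\|-1)^+\|\zeta_i\|.$$
Hence $\zeta_i$ is bounded. If $j=i$, apply (2) to $x_i$ and $0$ to get $\frac d{dt}\|x_i\|\le K-c\|x_i\|$. From now on let $\nu\ge2$.

*Step 2: The barrier estimate.* Put $A_p=\sum_{p'\prec p}a_{p'}$. Suppose that $p$ is active, $p_i\ne0$ and $j\in C\setminus R$. By Lemma 8, each active $p'$ satisfies $p'\prec p$ or $p'\succeq p$. In the second case $p_i'=p_i$, so (8) gives $p_iS_{i,j(p')}\sigma(p')\ge0$. Thus (11) yields
$$p_iS_{ij}v_j\le A_p,\qquad\text{and}\qquad p_iS_{ij}v_j\le A_p-a_p\ \text{ if }j=j(p),\ S_{ij}\ne0.\tag{14}$$

Fix $B\ge0$ and consider times at which
$$p\text{ is active},\qquad A_p\le B,\qquad p_iS_{ik}x_k\le B\ \text{ for all }i\in R.\tag{15}$$
By (12) and (14), all $p_iS_{ij}z_j$, $j\in C$, are then bounded above. In $f_i$, replace each $z_j$, $j\in C$, with $p_iS_{ij}z_j<0$ by zero, one at a time. Afterwards all arguments on which $f_i$ depends are bounded, so (2) gives
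$$p_if_i\le K_B'-c\sum_{j\in C}(-p_iS_{ij}z_j)^+.$$

Let $g_i=a_p$ if $j(p)\notin R$ and $S_{i,j(p)}\ne0$, and let $g_i=0$ otherwise. Put $\chi_i=d\zeta_i/d\beta_i$. Then $\chi_i\ge\rho$, the function $\chi_i$ is bounded when $\zeta_i$ is bounded, and $\chi_k=\rho$. Using (12)–(14) and $\dot\beta_k=f_k$, we obtain under (15)
$$\tfrac d{dt}b_p(\zeta)\ge\sum_{i:\,p_i\ne0}w_{p,i}\,\chi_i\Big(c_0g_i+c_0(-p_iS_{ik}x_k)^+-K_B\Big).\tag{16}$$
Here $c_0>0$ does not depend on $B$, and $K_B\ge0$ can be chosen independently of $p$.

Let $I=\{i\in R\mid S_{ik}\ne0\}$, with $I=\emptyset$ if there is no loop state. If $i\notin I$, then $i=k$, or $q_i=0$ and $|\zeta_i|=|e_i|<1$. Hence there is $\bar\chi$ with $\chi_i\le\bar\chi$ for all $i\notin I$.

*Step 3: Neutral amplitudes are bounded.* We use induction on $|p|$. If $p$ is neutral, so is every $p'\prec p$, and thus $A_p\le B$ for some $B$. The support of $p$ does not meet $I$, we have $j(p)\ne k$, and $b_p(e)=b_p(\zeta)$. While $p$ is active, (8) and (16) give
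$$\tfrac d{dt}b_p(e)\ge\rho c_0a_p-\nu\bar\chi K_B.$$
The right-hand side is positive for small $b_p(e)$, so $a_p$ is bounded. Without a loop state all $p$ are neutral, and the block is finished. Otherwise, let $B_0$ bound the sum of the neutral amplitudes.

*Step 4: The loop state is bounded.* Put $\delta_0=1$. For $s=1,\dots,\nu$ in turn, set $B_s=B_0+2^{\nu+1}/\delta_{s-1}$ and choose $\delta_s\in(0,\delta_{s-1}/2]$ with
$$\rho c_0\Big(\frac1{2\nu\delta_s}-\frac1{\varepsilon_s}\Big)>\nu\bar\chi K_{B_s}.\tag{17}$$
Consider
$$W=\max_{p\text{ upper}}\big(\tau_p+\delta_{|p|}\big).$$
By (9) and $|\zeta_k-\tau|<1$, we have $|W-\rho x_k|\le4$. We show that $\dot W\le0$ when $W$, and hence $x_k$, is sufficiently large. At almost every time, $\dot W=\dot\tau_p$ for each maximizer $p$. Fix a maximizer and let $s=|p|$.

Every $p'\prec p$ is neutral or upper. If it is upper, maximality gives
$$\tau_{p'}\le\tau_p+\delta_s-\delta_{|p'|}<\tau-\delta_{s-1}/2.$$
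Therefore $b_{p'}(e)=\gamma_{p'}(\tau-\tau_{p'})\ge\delta_{s-1}/2$, and so $A_p\le B_s$. Furthermore, $\tau_-\le W=\tau_p+\delta_s$. By (9) and (10), for large $x_k$,
$$b_p(e)\le\nu\Big(\delta_s+\frac2{1+\exp\zeta_k}\Big)\le2\nu\delta_s.$$
By (17), $p$ is active and $\rho c_0a_p>\nu\bar\chi K_{B_s}$. For $i\in I$ with $p_i\ne0$ we have $p_iS_{ik}=-1$. Thus (15) holds with $B=B_s$.

If the support of $p$ does not meet $I$, then $j(p)\ne k$ by (8), and (16) gives
$$\tfrac d{dt}b_p(\zeta)\ge\rho c_0a_p-\nu\bar\chi K_{B_s}>0.$$
If it meets $I$, then (16) gives, for large $x_k$,
$$\tfrac d{dt}b_p(\zeta)\ge\rho(c_0x_k-K_{B_s})-\nu\bar\chi K_{B_s}>0.$$
In both cases $\dot\tau_p<0$. Hence $x_k$ is bounded above.

Since $\tau_+-\tau=(\tau_+-\tau_-)/(1+\exp(-\zeta_k))$, the same argument applies to $\max_{p\text{ lower}}(-\tau_p+\delta_{|p|})$. It bounds $x_k$ from below.

*Step 5: The remaining amplitudes are bounded.* By Step 4, $\tau$, $\zeta$ and all $\chi_i$ are bounded. By (9) and (10), $\tau-\tau_-$ and $\tau_+-\tau$ are bounded away from zero. This bounds the upper and lower amplitudes.

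For mixed $p$ we use induction on $|p|$. Both $A_p$ and $x_k$ are bounded, $j(p)\ne k$, and $b_p(e)=b_p(\zeta)$. While $p$ is active, (16) gives $\frac d{dt}b_p(e)\ge\rho c_0a_p-K$ for some constant $K$. So $a_p$ is bounded. Therefore $e$ stays in a compact subset of $P$, and $\zeta$ stays in a compact subset of $\Omega$. This proves the claim.

*Step 6: Conclusion.* The claim for all blocks shows that $x,\eta,u$ are bounded. If $\omega<\infty$, the homeomorphism of Section 3.1 places $(t,x(t))$ in a compact subset of $\mathcal D$. This contradicts maximality, so $\omega=\infty$. ∎

### 3.3. Necessity of admissibility

The counterexamples come from the adjoint equation. A *certificate* consists of a periodic realization $G(t)$ of $M$ and a function $\lambda(t)=\exp(-st)\tilde\lambda(t)$, with $s\ge0$ and $\tilde\lambda\not\equiv0$ periodic, such that
$$\dot\lambda_j+\sum_{i=1}^nG_{ij}^\top\lambda_i=0\qquad\text{for all }j\in J.\tag{18}$$
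Here $\lambda_j=0$ for $j>n$ by convention.

**Lemma 9.** Suppose that a certificate exists. Then for every $x(0)$ there is a system (3) in which $x$ is unbounded under each locally integrable input that keeps $(t,x(t))$ in $\mathcal C$.

*Proof.* Complete $G$ to a realization of $S$ by constant output columns, and take $h=D\tilde\lambda$. By (18), the unconstrained states and the inputs cancel in $\frac d{dt}\langle\lambda,x\rangle$. The outputs are bounded on $\mathcal C$. Along every safe trajectory we therefore have
$$\tfrac d{dt}\langle\lambda,x\rangle\ge\exp(-st)\big(D\|\tilde\lambda\|^2-K\big),$$
with $K$ independent of $D$ and of the input. Choose $D$ so that the integral of the right-hand side over $[0,2\pi]$ is at least $1+|\langle\lambda(0),x(0)\rangle|$. Integration over $N'$ periods gives
$$\langle\tilde\lambda(0),x(2\pi N')\rangle\ge\sum_{a=0}^{N'-1}\exp\big(2\pi s(N'-a)\big)\ge N'.\qquad∎$$

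The next lemma supplies the oscillations behind Example 5 in general. Its proof is in the appendix. We call a matrix *acyclic* if a simultaneous permutation of its rows and columns makes it triangular.

**Lemma 10.** Suppose that $H\in\mathbb R^{L\times L}$ has a negative diagonal entry or is not acyclic. Then there are a nonempty set $T\subset L$ and a periodic $w:\mathbb R\to\mathbb R^L$ with the following properties, where $r=Hw$. For $k\notin T$, we have $w_k=r_k=0$. For $k\in T$,
$$\dot r_kw_k>0\ \text{ at every zero of }r_k,\qquad r_kw_k<0\ \text{ at some time}.\tag{19}$$

We also need a classical fact [17, Sec. 4.2]. A *transversal* of a square pattern is a set of nonzero entries with one in each row and column. If a transversal exists, row and column permutations bring the pattern to block lower triangular form with *fully indecomposable* diagonal blocks. Such a block has a connected bipartite graph, and deleting any one row and any one column leaves a pattern with a transversal. This form can be computed in polynomial time.

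**Proposition 11.** If no certificate exists, then $\hat M$ has a transversal, and its block triangular form with fully indecomposable diagonal blocks satisfies (S1)–(S4).

*Proof.* A certificate for the scalar version of $S$ gives one for $S$. To see this, multiply each $G_{ij}$ by the rectangular identity matrix and each $\lambda_i$ by the first unit vector. In Steps 1–4 we may therefore work with scalar realizations.

*Step 1: $M$ is sign-nonsingular.* A singular realization and a vector in its left kernel would form a constant certificate.

For an invertible matrix $G$ with rows $[n]$ and columns $J$, define $H(G)\in\mathbb R^{L\times L}$ as follows. Extend $w\in\mathbb R^L$ by zero to $J$, solve $G^\top r=-w$, and set $H(G)w=(r_k)_{k\in L}$.

*Step 2: For each realization $G$ of $M$, the matrix $H(G)$ is acyclic with nonnegative diagonal.* Suppose not. Take $T$ and $w$ from Lemma 10, and let $r(t)\in\mathbb R^n$ solve $G^\top r=-w$.

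Let $k\in T$. By (19), $r_k$ has finitely many zeros per period, and there is a positive periodic $\alpha_k$ that equals $\dot r_k/w_k$ near them. The function
$$(\alpha_kw_k-\dot r_k)/r_k$$
vanishes near these zeros and is therefore smooth. Add to $\alpha_k$ a nonnegative multiple of a bump function supported where $r_kw_k<0$. This lowers the mean of the displayed function by any desired amount. We can thus give all these means a common value $-s\le0$. There are then periodic $\phi_k$ with
$$\dot r_k+(\dot\phi_k-s)r_k=\alpha_kw_k.$$
For indices outside $T$ put $\phi_j=0$ and $\alpha_j=1$. Define
$$\lambda_i=\exp(\phi_i-st)\,r_i,\qquad \tilde G_{ij}=\exp(\phi_j-\phi_i)\,\alpha_jG_{ij}.$$
Then $\tilde G$ is a periodic realization of $M$, and for every $j\in J$,
$$\sum_i\tilde G_{ij}\lambda_i=-\exp(\phi_j-st)\,\alpha_jw_j=-\dot\lambda_j.$$
This is a certificate, a contradiction.

*Step 3: Each realization $\hat G$ of $\hat M$ is invertible, and $H(\hat G)$ is acyclic.* The matrix $\hat G$ arises from a realization $G$ of $M$ by subtracting a positive diagonal matrix $\Delta$ on $L\times L$. Put $H=H(G)$ and $r_L=(r_k)_{k\in L}$. The equation $\hat G^\top r=-w$ reads $G^\top r=-(w-\Delta r_L)$, and hence
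$$(\mathrm{Id}+H\Delta)r_L=Hw.$$
By Step 2, in a suitable ordering $H$ is triangular and $\mathrm{Id}+H\Delta$ is triangular with positive diagonal. For $w=0$ we get $r_L=0$ and then $r=0$. So $\hat G$ is invertible, and $H(\hat G)=(\mathrm{Id}+H\Delta)^{-1}H$ is triangular in the same ordering.

*Step 4: (S1)–(S3) hold.* By Step 3, $\hat M$ has a transversal. Its block triangular form satisfies (S1), and it is also block triangular for $M$. By Steps 1 and 3, the diagonal blocks of both patterns are sign-nonsingular.

Each cofactor of a fully indecomposable block is a nonzero polynomial in the entries. We can therefore choose $\hat G$ such that all cofactors of all diagonal blocks are nonzero. An entry $?$ in such a block could then be adjusted to make the block singular. This proves (S2).

For $k,k'\in R_l\cap C_l$, the entry $H(\hat G)_{kk'}$ is, up to sign, a cofactor of block $l$ divided by its determinant. If $k\ne k'$, then $H(\hat G)_{kk'}H(\hat G)_{k'k}\ne0$, which contradicts Step 3. This proves (S3).

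*Step 5: (S4) holds.* We return to the true dimensions. By connectedness and (S2), all nodes of a block have the same dimension. Suppose that a block with at least two rows has nodes of dimension at least two.

For a constant vector $\lambda$ and $j\in J$, let $\Lambda_j$ be the set of values of $\sum_iG_{ij}^\top\lambda_i$ over all realizations $G$ of $M$. A row with $\lambda_i\ne0$ contributes the whole space if $S_{ij}={?}$. It contributes the open half-space with inner normal $S_{ij}\lambda_i$ if $S_{ij}=\pm1$. The sum of two different such half-spaces is the whole space. Hence $\Lambda_j$ is $\{0\}$, an open half-space, or the whole space.

It suffices to find $\lambda\ne0$ with $\lambda_j\in\Lambda_j$ for all $j\in J$. The columns of $G$ can be chosen independently, so $\exp(-t)\lambda$ and a constant $G$ then form a certificate.

Call column $j$ *settled* if $\Lambda_j$ is the whole space or an open half-space containing $\lambda_j$. A settled column stays settled when a zero node $\lambda_i$ is given a nonzero value. By (S2), there is a bijection $i\mapsto j_i$ that maps each $R_l$ to $C_l$ and satisfies $S_{ij_i}=\pm1$.

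In the block under consideration, every column of $\hat M$ has at least two nonzero entries. So the block contains distinct rows $i_1,\dots,i_\nu$, $\nu\ge2$, with $\hat M_{i_{a+1},j_{i_a}}\ne0$ for all $a$, indices taken cyclically. By (S3), at most one of these positions has the form $(k,k)$. We number the rows so that it is not the position with $a=\nu$. Choose $\lambda_{i_1}\ne0$, and for $a<\nu$ and $j=j_{i_a}$ put
$$\lambda_{i_{a+1}}=-\hat M_{i_{a+1},j}\,S_{i_a,j}\,\lambda_{i_a}.$$
Then rotate $\lambda_{i_\nu}$ by the angle $\pi/4$, and set all other nodes to zero.

Consider a column $j=j_{i_a}$. If $S_{i_{a+1},j}\ne0$, then rows $i_a$ and $i_{a+1}$ contribute different half-spaces. Otherwise $a<\nu$ and $j=i_{a+1}$, and $\lambda_j$ lies in the half-space contributed by row $i_a$. In both cases $j$ is settled. Thus $j_i$ is settled whenever $\lambda_i\ne0$.

Suppose that $\lambda_j\notin\Lambda_j$ for some $j=j_i$. Then $j$ is not settled, so $\lambda_i=0$. If $\Lambda_j$ is a half-space, choose $\lambda_i$ to contribute the opposite one. If $\Lambda_j=\{0\}$, then $\lambda_j\ne0$, and we choose $\lambda_i=S_{ij}\lambda_j$. Now $j_i$ is settled as well. After at most $n$ such changes we obtain a certificate, a contradiction. ∎

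*Completion of the proof of Theorem 7.* If (iii) holds, Lemma 9 excludes certificates, and Proposition 11 gives (i). The same argument shows that an admissible structure satisfies (S1)–(S4) for the fully indecomposable form of $\hat M$. It therefore suffices to compute this form and test its blocks. The only nontrivial test is sign-nonsingularity of $\{0,\pm1\}$-patterns. It takes polynomial time by the theorem of Robertson, Seymour and Thomas [15]. ∎

### 3.4. Discussion: the role of triangular structure

The criterion simplifies when nothing is known about how the unconstrained states affect themselves.

**Corollary 12.** Let $S_{kk}={?}$ for all $k\in L$.

(a) If all nodes are scalar, the statements of Theorem 7 hold if and only if $M$ is sign-nonsingular.

(b) If $m=1$, they hold if and only if the unconstrained states can be numbered such that $S_{i,i+1}=\pm1$ and $S_{ij}=0$ for all $i\in[n]$ and $j>i+1$.

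*Proof.* Here $\hat M=M$, and a block without entries $?$ has no loop state.

(a) Necessity follows from (S1) and (S2). Conversely, the cofactor argument in Step 4 of Proposition 11 shows that the fully indecomposable blocks of a sign-nonsingular pattern contain no entry $?$. Hence (S1)–(S4) hold.

(b) If $S$ is admissible, each state in $C_l$ belongs to some $R_{l'}$ with $l'>l$. Thus $C_N=\{n+1\}$, and backward induction gives $C_l=R_{l+1}$ with one element each. This is the stated form. For the converse, take $R_i=\{i\}$ and $C_i=\{i+1\}$. ∎

With one input node and unknown self-dynamics, the pure-feedback structure of [6] is thus necessary. With several inputs it is not, since sign-nonsingular patterns need not be triangular.

The negative part of Theorem 7 is a statement about the whole class. It does not exclude safe control of a smaller class, for instance one with known disturbance bounds or constant coefficients. The positive part gives input bounds that depend on the plant. A block with $\nu\ge2$ rows uses $3^\nu-1$ barriers, of which at most $\nu$ are active at a time. The polynomial-time claim concerns only the test for admissibility.

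## 4. Example

*Setup.* Consider an idealized mixing process with level $x_1$, temperature $x_2$, hot flow $u_1$ and cold flow $u_2$. Both flows raise the level. The cold flow lowers the temperature, and the hot flow raises it through a damped intermediate state $x_3$. With columns $(x_1,x_2,x_3,u_1,u_2)$,
$$S=\begin{pmatrix}?&?&0&1&1\\ ?&?&1&0&-1\\ ?&?&-1&1&0\end{pmatrix},\qquad M=\hat M=\begin{pmatrix}0&1&1\\1&0&-1\\-1&1&0\end{pmatrix}.$$

The gain from $u$ to $(\dot x_1,\dot x_2)$ is indefinite, and no constant precompensator makes it positive definite for all realizations. Indeed, a matrix that remains positive definite under all positive row scalings is diagonal. This would force the second column of the precompensator to vanish. Hence the gain assumption of [3] fails.

*Feedback.* Both nonzero terms in the determinant of $M$ are positive. So $S$ is admissible, with one block, loop state $x_3$ and $q=(0,-1,1)$. In (8) we may use $u_1$ when $p_1p_3\ge0$ and $(p_1,p_3)\ne0$, and $u_2$ when $p_1p_2\le0$ and $(p_1,p_2)\ne0$. Only $p=\pm(-1,-1,1)$ remain, and these are assigned to $x_3$. Equations (5), (7), (10) and (11) then give one safety filter for all nonlinear plants in $\Sigma(S)$.

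*Variations.* Placing pure-feedback actuator dynamics of any order in front of each flow preserves admissibility, since it only appends blocks with one row. Suppose instead that the cold flow also reaches the temperature through its own damped state. The pattern is still sign-nonsingular, but it is a single fully indecomposable block with two loop states. By Theorem 7, this class contains a plant that no input keeps safe and bounded.

## 5. Conclusion

We characterized the square sign structures for which output constraints can be enforced with bounded signals, given measured node states, stable hidden dynamics and unconstrained inputs. Whenever this is possible for all plants of a structure, a static model-free barrier feedback achieves it. A corresponding classification for systems with more input nodes than constrained nodes, or with partial measurements, is not given here.

## Appendix

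*Proof of Lemma 10.* Property (19) of a pair $(r_k,w_k)$ is preserved under $C^1$-small periodic perturbations and under positive scaling of $w_k$.

*Step 1: There is a $w$, supported on a nonempty set $T$, such that (19) holds on $T$.* If $H_{kk}<0$, take $T=\{k\}$ and $w_k=1$.

Otherwise, the directed graph of the off-diagonal entries of $H$ has a cycle. Let $T$ be a shortest one, and label it $1,\dots,\nu$ with $\nu\ge2$. It has no chords. For $w$ supported on $T$ we therefore have, with cyclic indices,
$$r_a=h_aw_a+c_aw_{a-1},\qquad h_a\ge0,\quad c_a\ne0.$$

If $\prod_ac_a<0$, put $\varphi=\pi/\nu$. If $\prod_ac_a>0$ and $\nu\ge3$, put $\varphi=2\pi/\nu$. In both cases $0<\varphi<\pi$ and $\exp(-\mathrm i\nu\varphi)=\operatorname{sgn}\prod_ac_a$. Hence there are complex numbers $\hat w_a$ of modulus one with
$$\operatorname{sgn}(c_a)\,\hat w_{a-1}=\exp(-\mathrm i\varphi)\,\hat w_a .$$
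For $w_a=\operatorname{Re}(\hat w_a\exp(\mathrm it))$ we obtain
$$r_a=\operatorname{Re}\big((h_a+|c_a|\exp(-\mathrm i\varphi))\,\hat w_a\exp(\mathrm it)\big).$$
So $r_a$ is a sinusoid that lags $w_a$ by an angle in $(0,\pi)$, and (19) follows.

It remains to treat $\nu=2$ with $c_1c_2>0$. Changing the signs of both $w_2$ and $r_2$ if necessary, we may assume $c_1,c_2>0$. If one diagonal entry vanishes, say $h_1=0$, take $(w_1,w_2)=(1,-\epsilon)$. Then $r_1<0<r_2$ for small $\epsilon>0$. If $h_1,h_2>0$, take $w_1=\cos^2t-\epsilon$ and $w_2=\sin^2t-\epsilon$. For small $\epsilon>0$, both $r_a$ are positive, and each $w_a$ is negative at some time. In either case (19) holds.

*Step 2: Enlarging $T$.* Suppose that $H_{lk}\ne0$ for some $l\notin T$ and $k\in T$. By Sard's theorem, we can add an arbitrarily small constant to $w_k$ so that zero is a regular value of $r_l$. This preserves (19) on $T$.

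The pair $(r_l,\dot r_l-r_l)$ satisfies (19). At a zero of $r_l$, the first product equals $\dot r_l^2>0$. At a maximum of $|r_l|$, the second equals $-r_l^2<0$. Now set $w_l=\epsilon(\dot r_l-r_l)$, computed from the present $r_l$. This changes $r$ by $O(\epsilon)$ in $C^1$. For small $\epsilon>0$, property (19) therefore holds on $T\cup\{l\}$.

After finitely many enlargements, $H_{lk}=0$ for all $l\notin T$ and $k\in T$. Then $w_l=r_l=0$ for $l\notin T$, as required. ∎
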